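# CONVERGENCE ANALYSIS OF DISCRETIZATION IN ON-LINE ε-GREEDY Q-LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract:** When Q-learning is run on-line on a discretized continuous problem, the table being learned determines the decisions, and hence the distribution of the state inside each cell. For systems with bounded, regular transition densities, it is shown that ε-greedy Q-learning nevertheless converges almost surely on fine state grids for almost every reward function, and that its limit approaches the continuous optimal solution. For finitely many decisions, the exact worst-case order of the measure of the exceptional rewards is found. The exception is necessary: there is a Lipschitz problem on which the algorithm almost surely fails to converge on every fine dyadic grid.

**Keywords:** Q-learning, discretization, on-line learning, perceptual aliasing, convergence analysis, Markov decision problems.

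## 1. INTRODUCTION

Jiang, Gao, Wu and Cybenko (1999, Theorem 5) proved that Q-learning on a discretized Lipschitz control problem converges almost surely, to a limit that tends to the optimal Q-function as the grids are refined. Their algorithm is off-line: a simulator is restarted at the grid points. They left open the on-line case, in which the sequence of visited cells is not Markovian.

The question has since been answered for behaviour policies that are *fixed in advance*. Singh et al. (1995) treated finite models. Kara, Saldi and Yüksel (2023), the closest earlier work, treated general spaces; see also Biçer et al. (2025) and Kara (2026). Finite-sample bounds for nearest-neighbour variants are due to Shah and Xie (2018) and Zhao and Lai (2023).

An on-line controller, however, normally reads its decisions from the table it is learning. For continuous selection rules, fixed points exist (de Farias and Van Roy, 2000; Perkins and Pendrith, 2002), and related algorithms converge if the rule has a small Lipschitz constant (Perkins and Precup, 2002; Melo et al., 2008). With linear features, boundedness is known for suitable rules (Meyn, 2024), but fixed points need not be unique (Mehta and Meyn, 2026). The usual ε-greedy rule is discontinuous. With function approximation it can produce chattering and several attractors (Gordon, 1996; Gopalan and Thoppe, 2022).

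This paper extends the theorem of Jiang et al. to the unmodified on-line ε-greedy algorithm. Let $d_s$ be the state mesh, and suppose for illustration that there are finitely many decisions and the transition density is Lipschitz. Around any Lipschitz reward, take a ball in a fixed finite-dimensional space of perturbations. Theorem 4 shows that, outside a fraction $O(d_s^2)$ of the ball, the table converges almost surely from every initial condition to one deterministic limit, within $O(d_s)$ of the optimum. The theorem also covers continuous decision sets. Theorem 5 shows that the order $d_s^2$ cannot be improved.

## 2. MARKOV DECISION PROBLEMS AND Q-LEARNING

The state set $S$ is a compact metric space with distance $d$ and a Borel probability measure $\lambda$ without atoms. The decision set $U$ is a compact subset of the closed unit ball of $\mathbb R^m$. After decision $u_k$ in state $x_k$, the next state has density $p(\cdot|x_k,u_k)$ with respect to $\lambda$, and the reward is $r_k=g(x_k,u_k)+\xi_k$.

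Write $PV(x,u)=\int V(y)p(y|x,u)\lambda(dy)$. For a discount factor $\gamma\in[0,1)$, the optimal Q-function solves
$$Q^*=g+\gamma PV^*,\qquad V^*(x)=\max_{u\in U}Q^*(x,u).$$

Q-learning (Watkins, 1989) updates one entry of a table at each step. The following conditions are used.

**A.1:** The sequence $1\ge a_0\ge a_1\ge\cdots$ satisfies $\sum a_k=\infty$ and $\sum a_k^2<\infty$. The learning rate $\alpha_k$ of an entry is either $a_k$ (common clock), or $a_j$ with $j$ the number of earlier updates of that entry (local clocks).

**A.2:** Given the past and $(x_k,u_k)$, the noise $\xi_k$ has mean zero, has variance bounded by a constant, and is independent of $x_{k+1}$.

## 3. DISCRETIZATION PROCEDURE

Divide $S$ into Borel cells $S_1,\dots,S_n$ with $\lambda_i=\lambda(S_i)>0$ and maximal diameter $d_s\le1$. Choose $x^i\in S_i$. Let $i(x)$ be the cell of $x$, and put $i_k=i(x_k)$. Let $H\subset U$ be finite, with $|H|\ge2$, and put
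$$d_u=\max_{u\in U}\min_{v\in H}|u-v|,\qquad \eta=\min_{u\ne v\in H}|u-v|.$$

A *table* is a real function $q(i,u)$ of $i\le n$ and $u\in H$. Put $V_q(x)=\max_{u\in H}q(i(x),u)$. The supremum norm of tables and functions is written $\|\cdot\|$.

Fix $\varepsilon\in(0,1)$ and a Borel map $\Gamma$ from $\mathbb R^H$ to the probability vectors on $H$. Put $\nu_i^k=\Gamma(Q_k(i,\cdot))$. The on-line algorithm starts from any $Q_0$ and $x_0$. It draws $u_k$ uniformly from $H$ with probability $\varepsilon$, and from $\nu^k_{i_k}$ otherwise. It then changes only the visited entry:
$$Q_{k+1}(i_k,u_k)=(1-\alpha_k)Q_k(i_k,u_k)+\alpha_k\,[r_k+\gamma V_{Q_k}(x_{k+1})].\tag{1}$$
The algorithm is *ε-greedy* if $\Gamma(y)$ is always supported on the maximizers of $y$.

The assumptions on the problem are as follows.

**B.1:** The reward $g$ is Lipschitz on $S\times U$.

**B.2:** There are $L\ge1$ and $s\in[0,1]$ such that $p\le L$ and
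$$\int|p(y|x,u)-p(y|x',u)|\,\lambda(dy)\le L\,d(x,x'),$$
$$|p(y|x,u)-p(y|x,u')|\le L|u-u'|,\qquad |p(y|x,u)-p(y'|x,u)|\le L\,d(y,y')^s.$$
For $s=0$ the last inequality adds no restriction.

**B.3:** There are $\ell\ge1$ and $c_*>0$ such that, under uniformly random decisions from $H$, the law of $x_\ell$ is at least $c_*\lambda$ for every $x_0$.

Condition B.3 is an exploration assumption of the kind used by Shah and Xie (2018) and Zhao and Lai (2023). It holds whenever $p\ge c_*$.

To define the perturbations of the reward, fix a Lipschitz map $\varphi:S\to\mathbb R^J$ with
$$|\varphi(x)|=1,\qquad \int(v\cdot\varphi)^2d\lambda\le\vartheta^2|v|^2\quad(v\in\mathbb R^J),\qquad \vartheta=\frac{1-\gamma}{8L^2}.\tag{2}$$
Such a map always exists. Cover $S$ by open balls $O_1,\dots,O_J$ of measure at most $\vartheta^2$, and normalize the vector with entries $d(x,S\setminus O_j)$. The Cauchy–Schwarz inequality gives $(v\cdot\varphi)^2\le\sum_jv_j^21_{O_j}$, which implies (2).

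For an $m\times J$ matrix $\theta$, put
$$g_\theta(x,u)=g(x,u)+u^{\mathsf T}\theta\varphi(x),$$
and let $Q^*_\theta$ be the corresponding optimal Q-function. Regard $\theta$ as a point of Euclidean $\mathbb R^N$, where $N=mJ$, and put $B_\sigma=\{|\theta|<\sigma\}$. The space of perturbations depends neither on $g$ nor on the grids.

Constants $C$ may depend on $L,\gamma,\varepsilon,\ell,c_*,m,\varphi$ and on bounds for $g$ and its Lipschitz constant. They do not depend on the grids. Throughout,
$$\kappa=d_s^{1+s}.$$

## 4. CONVERGENCE ANALYSIS

In Theorems 1–3 the reward is $g_\theta$ with $|\theta|\le2$.

A *policy* is a family $\nu=(\nu_i)$ of probability vectors on $H$. Put
$$\|\nu-\nu'\|_\lambda=\sum_i\lambda_i|\nu_i-\nu_i'|_{TV},$$
where $|\cdot|_{TV}$ is half the $\ell^1$ norm. Let $K_\nu$ be the transition kernel of the state when $\nu^k$ is frozen at $\nu$.

By B.3, $K_\nu^\ell(x,\cdot)\ge c_0\lambda$ with $c_0=\varepsilon^\ell c_*$. Doeblin's theorem gives a unique invariant law $\mu_\nu$, with
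$$c_0\lambda\le\mu_\nu\le L\lambda,\qquad \sum_{t\ge0}\|K_\nu^tf\|\le C\|f\|\quad\text{whenever }\mu_\nu(f)=0.\tag{3}$$
Let $F_\theta(\nu)$ be the fixed point of the $\gamma$-contraction
$$(T_\nu q)(i,u)=\frac1{\mu_\nu(S_i)}\int_{S_i}(g_\theta+\gamma PV_q)(x,u)\,\mu_\nu(dx).$$

**Theorem 1:** Under B.1–B.3, for all policies $\nu,\nu'$,
$$\sup_{x\in S,\,u\in H}|F_\theta(\nu)(i(x),u)-Q^*_\theta(x,u)|\le C(d_s+d_u),\tag{4}$$
$$\|F_\theta(\nu)-F_\theta(\nu')\|\le C\kappa\|\nu-\nu'\|_\lambda.\tag{5}$$

**Proof:** By B.1–B.2, $Q^*_\theta$ is $C$-Lipschitz. The table $q^0(i,u)=Q^*_\theta(x^i,u)$ therefore satisfies $\|T_\nu q^0-q^0\|\le C(d_s+d_u)$. Contraction gives (4).

Write $q=F_\theta(\nu)$, $K=K_\nu$ and $\mu=\mu_\nu$. Fix $(i,u)$ and define
$$f(x)=1_{S_i}(x)\,[(g_\theta+\gamma PV_q)(x,u)-q(i,u)].\tag{6}$$
Then $\mu(f)=0$. Since $f$ oscillates by at most $Cd_s$ on $S_i$, it follows that $\|f\|\le Cd_s$.

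The density $\rho$ of $\mu$ is a mixture of transition densities. It thus satisfies the last inequality of B.2, and $\rho\ge c_0$ almost everywhere. Hence, for any $(x,v)$, the ratio $p(\cdot|x,v)/\rho$ has essential oscillation at most $Cd_s^s$ on $S_i$. Because $\mu(f)=0$, a constant may be subtracted from this ratio in
$$Pf(x,v)=\int f\,\frac{p(\cdot|x,v)}\rho\,d\mu .$$
This gives $\|Pf\|\le C\lambda_i\kappa$.

Put $\Psi=\sum_{t\ge0}K^tf$. Applying (3) to $Kf$ gives
$$f=\Psi-K\Psi,\qquad \|Pf\|+\|K\Psi\|+\|P\Psi\|\le C\lambda_i\kappa.\tag{7}$$
By the invariance of $\mu_{\nu'}$,
$$|\mu_{\nu'}(f)|=|\mu_{\nu'}((K_{\nu'}-K)\Psi)|\le C\lambda_i\kappa\|\nu-\nu'\|_\lambda.$$
Dividing by $\mu_{\nu'}(S_i)\ge c_0\lambda_i$ yields $\|T_{\nu'}q-q\|\le C\kappa\|\nu-\nu'\|_\lambda$. Contraction gives (5). **Q.E.D.**

Greedy decisions depend only on differences within the rows of a table. Define
$$[q]=\max_i\max_{u\ne v}\frac{|q(i,u)-q(i,v)|}{|u-v|},\qquad R_\zeta(i,u)=u^{\mathsf T}\zeta\varphi(x^i).$$
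Then $[q]\le2\|q\|/\eta$ and $[R_\zeta]\le|\zeta|$.

**Theorem 2:** Under B.1–B.3, if $d_s\le1/C$, then for every $\nu$,
$$[F_\theta(\nu)-F_{\theta'}(\nu)-R_{\theta-\theta'}]\le\tfrac14|\theta-\theta'|.\tag{8}$$

**Proof:** Put $\zeta=\theta-\theta'$ and $Y=V_{F_\theta(\nu)}-V_{F_{\theta'}(\nu)}$. Let $\langle\cdot\rangle_i$ denote the $\mu_\nu$-average on $S_i$. Then
$$(F_\theta(\nu)-F_{\theta'}(\nu))(i,u)=u^{\mathsf T}\zeta\langle\varphi\rangle_i+\gamma\langle PY(\cdot,u)\rangle_i.\tag{9}$$
Consequently $|Y|\le|\zeta\langle\varphi\rangle_i|+\gamma\|PY\|$ on $S_i$. By (2),
$$y:=\sum_i\lambda_i|\zeta\langle\varphi\rangle_i|\le(\vartheta+Cd_s)|\zeta|.$$
Since $p\le L$, one has $\|PY\|\le Ly+\gamma\|PY\|$. Therefore
$$\int|Y|\,d\lambda\le y+\frac{\gamma Ly}{1-\gamma}\le\frac{Ly}{1-\gamma}.$$
By (9) and the Lipschitz property of $p$ in $u$, the left side of (8) is at most
$$Cd_s|\zeta|+L\int|Y|\,d\lambda\le(\tfrac18+Cd_s)|\zeta|.$$
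**Q.E.D.**

Some notation is needed for the random iteration. Let $\mathcal F_k$ be the history up to $x_k$ and $Q_k$, before $u_k$ is drawn. Let $\alpha_k\in(0,1]$ be adapted and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ almost surely.

On a sample path, write $X_k\simeq Y_k$ if $\sum\alpha_k(X_k-Y_k)$ converges. Write $X_k\lesssim Y_k$ if eventually $X_k\le Y_k+Z_k$ for some $Z_k\simeq0$. The following rules hold almost surely.

* **R.1:** $X_k\simeq E[X_k|\mathcal F_k]$ if $X_k$ is uniformly bounded and $\mathcal F_{k+j}$-measurable for a fixed $j$. For $j=1$ it suffices that $\sup_kE[X_k^2|\mathcal F_k]<\infty$ almost surely.
* **R.2:** $X_{k+1}\simeq X_k$ if $X_k$ is bounded.
* **R.3:** Suppose that $I_k\in\{0,1\}$, $\sum\alpha_kI_k=\infty$ and $y_{k+1}=(1-\alpha_kI_k)y_k+\alpha_kY_k$. If $Y_k\lesssim cI_k$, then $\limsup y_k\le c$.

Rule R.1 is the martingale convergence theorem, applied to $j$ sequences of martingale differences. Rule R.2 follows by summation by parts. For R.3, write $Y_k\le cI_k+Z_k$ and put $t_k=\sum_{j\ge k}\alpha_jZ_j$, so that $t_k\to0$. Then $y'_k=y_k+t_k$ satisfies $y'_{k+1}\le(1-\alpha_kI_k)y'_k+\alpha_kI_k(c+t_k)$, which gives the claim.

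The next proof uses the Poisson equation method (Benveniste et al., 1990) with one frozen comparison policy. No continuity of $\Gamma$ is needed.

**Theorem 3:** Under A.1–A.2 and B.1–B.3, the tables $Q_k$ are almost surely bounded. For a fixed policy $\nu$, put $w_i=\limsup_k|\nu_i^k-\nu_i|_{TV}$ and $\bar w=\sum_i\lambda_iw_i$. Then almost surely
$$\limsup_k\|Q_k-F_\theta(\nu)\|\le C|H|\kappa\,\bar w.\tag{10}$$

**Proof:** Fix $(i,u)$ and put $I_k=1\{i_k=i,\,u_k=u\}$. Whatever the tables are, the conditional law of $x_{k+\ell}$ given $\mathcal F_k$ is at least $c_0\lambda$. Rules R.1–R.2 give
$$I_k\gtrsim\varepsilon c_0\lambda_i/|H|,\qquad 1\{i_k=j\}\lesssim L\lambda_j.\tag{11}$$
Apply this first with the weights $1/(k+1)$. By Kronecker's lemma, the number of updates of each entry grows at least linearly. Thus, under either clock, the rates $\alpha_k(i,u)$, defined at all times $k$, are admissible weights. Use these weights from now on. By (11), $\sum\alpha_kI_k=\infty$.

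Let $Q_k'$ start from zero and follow (1) with the bracket replaced by $\xi_k$. Rules R.1 and R.3 give $Q'_k\to0$. By induction,
$$\|Q_k-Q_k'\|\le\max\Big\{\|Q_0\|,\ \frac{\|g_\theta\|+\gamma\sup_j\|Q_j'\|}{1-\gamma}\Big\},$$
so $Q_k$ is bounded.

Take $q,K,f,\Psi$ as in (6)–(7), and put $\pi_k=\varepsilon/|H|+(1-\varepsilon)\nu_i^k(u)$. By R.1–R.2,
$$\begin{aligned}I_kf(x_k)&\simeq\pi_k\Psi(x_k)-\pi_kK\Psi(x_k)\\&\simeq\pi_{k+1}\Psi(x_{k+1})-\pi_kK\Psi(x_k)\\&\simeq\pi_k(K_{\nu^k}-K)\Psi(x_k)+(\pi_{k+1}-\pi_k)\Psi(x_{k+1}).\end{aligned}\tag{12}$$
Fix $\delta>0$. By (7), the first term in the last line is eventually at most $C\lambda_i\kappa(w_{i_k}+\delta)$ in absolute value. By (11), this bound is $\lesssim C\lambda_i\kappa(\bar w+\delta)$.

For the second term, let $\mathcal G_k$ be generated by $\mathcal F_k,u_k,r_k,i_{k+1}$, and put $\Psi_k=E[\Psi(x_{k+1})|\mathcal G_k]$. Since $\pi_{k+1}$ is $\mathcal G_k$-measurable, R.1 permits replacing $\Psi(x_{k+1})$ by $\Psi_k$. By the independence in A.2,
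$$E[f(x_{k+1})|\mathcal G_k]=1\{i_{k+1}=i\}\,\frac{Pf(x_k,u_k)}{P1_{S_i}(x_k,u_k)}.$$
Hence $E[\,|\Psi_k|\mid\mathcal F_k]\le\|Pf\|+\|K\Psi\|\le C\lambda_i\kappa$.

Row $i$ changes only when $i_k=i$. Thus eventually $|\pi_{k+1}-\pi_k|\le2(w_i+\delta)1\{i_k=i\}$. By R.1 and (11),
$$|(\pi_{k+1}-\pi_k)\Psi_k|\lesssim C\lambda_i^2\kappa(w_i+\delta)\le C\lambda_i\kappa(\bar w+\delta).$$
Combining the two terms and using (11) again gives
$$\pm I_kf(x_k)\lesssim C|H|\kappa(\bar w+\delta)I_k.$$

The error $y_k=(Q_k-q)(i,u)$ follows the recursion in R.3, with
$$Y_k\simeq I_kf(x_k)+\gamma I_k(V_{Q_k}-V_q)(x_{k+1}).$$
Put $\Delta=\limsup\|Q_k-q\|<\infty$. Applying R.3 to $\pm y_k$ for every entry gives
$$\Delta\le C|H|\kappa(\bar w+\delta)+\gamma(\Delta+\delta).$$
Letting $\delta\to0$ proves (10). **Q.E.D.**

Two geometric lemmas precede the main theorem. The first limits the occurrence of near-ties as the reward varies.

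**Lemma 1:** Let $\mathcal Z$ be a finite $\eta$-separated subset of the closed unit ball of $\mathbb R^N$. Let $h_z:B_{2\sigma}\to\mathbb R$, $z\in\mathcal Z$, be such that each function
$$\theta\mapsto h_z(\theta)-h_{z'}(\theta)-\theta\cdot(z-z')$$
is Lipschitz with constant $|z-z'|/2$. Consider finitely many disjoint balls $O_j=B(\theta_j,9t_j)\subset B_{2\sigma}$. Suppose that for each $j$ at least two points $z\in\mathcal Z$ satisfy
$$h_{z'}(\theta_j)-h_z(\theta_j)\le t_j|z'-z|\quad\text{for all }z'\in\mathcal Z.\tag{13}$$
Then $\sum_jt_j^{N-1}\le C_N\sigma^{N-1}/\eta$.

**Proof:** For $\tau>0$, let $\pi_z(\theta)$ be the probabilities proportional to $\exp(h_z(\theta)/\tau)$, and put $Z_\tau=\sum_z\pi_zz$. This map is Lipschitz, and almost everywhere
$$DZ_\tau=\frac1{2\tau}\sum_{z,z'}\pi_z\pi_{z'}\,(z-z')\,\nabla(h_z-h_{z'})^{\mathsf T}.$$
Put $v=\frac1{2\tau}\sum\pi_z\pi_{z'}|z-z'|^2$. The hypothesis gives $|DZ_\tau|\le3v/2$ and $\operatorname{div}Z_\tau\ge v/2$. Since $|Z_\tau|\le1$, the divergence theorem yields
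$$\int_{B_{2\sigma}}|DZ_\tau|\le3\int_{B_{2\sigma}}\operatorname{div}Z_\tau\le C_N\sigma^{N-1}.\tag{14}$$

For $z\ne z'$, the difference $h_z-h_{z'}$ increases strictly in the direction $z-z'$. Hence the maximizer $Z(\theta)$ of $h_z(\theta)$ is unique almost everywhere, and $Z_\tau\to Z$ almost everywhere as $\tau\to0$.

Fix $j$ and any $z\in\mathcal Z$. Choose a point $\bar z\ne z$ with property (13), and put $e=(\bar z-z)/|\bar z-z|$. On the ball $B(\theta_j+8t_je,t_j)\subset O_j$,
$$h_{\bar z}-h_z\ge|\bar z-z|\,(-t_j+7t_j-\tfrac92t_j)>0.$$
Thus $|Z-z|\ge\eta$ almost everywhere on that ball. As $z$ was arbitrary,
$$\int_{O_j}\!\int_{O_j}|Z(\theta)-Z(\theta')|\,d\theta\,d\theta'\ge9^{-N}\eta\,\operatorname{vol}(O_j)^2.$$
By the Poincaré inequality, the same integral for $Z_\tau$ is at most $C_Nt_j\operatorname{vol}(O_j)\int_{O_j}|DZ_\tau|$. Therefore
$$\liminf_{\tau\to0}\int_{O_j}|DZ_\tau|\ge\eta\,t_j^{N-1}/C_N.$$
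Sum over $j$ and use (14). **Q.E.D.**

The second lemma is a form of Whitney's extension construction (Stein, 1970, Chapter VI).

**Lemma 2:** There is $c_N\ge1$ with the following property. Every 1-Lipschitz map $f$ from a finite set $T\subset\mathbb R^N$ into a convex subset of a normed space has a $c_N$-Lipschitz extension to $\mathbb R^N$ with values in that subset.

**Proof:** Let $\hat y$ be a measurably chosen point of $T$ nearest to $y$. Let $\psi$ be a smooth probability density supported in the unit ball. For $\theta\notin T$ and $r=\operatorname{dist}(\theta,T)$, set
$$\tilde f(\theta)=\int f(\hat y)\,r^{-N}\psi((y-\theta)/r)\,dy.$$
Near each point of $T$, this is constant and equal to the prescribed value.

Let $\theta_0$ be at distance $r_0>0$ from $T$. For $|\theta-\theta_0|\le r_0/2$, the kernel is $C_N/r_0$-Lipschitz in $\theta$ as an element of $L^1$, and it is supported where $|\hat y-\hat\theta_0|\le6r_0$. Subtracting $f(\hat\theta_0)$ inside the integral gives a local Lipschitz bound depending only on $N$, and hence a global one. **Q.E.D.**

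**Theorem 4 (main theorem):** Assume A.1–A.2 and B.1–B.3.

(a) For every pair of grids and every $\sigma\in(0,1]$, there is a Borel set $E\subset B_\sigma$ with
$$\frac{\operatorname{vol}(E)}{\operatorname{vol}(B_\sigma)}\le C\,\frac{|H|}{\eta^2}\,\frac{d_s^{1+s}}\sigma\tag{15}$$
such that, for each $\theta\in B_\sigma\setminus E$, on-line ε-greedy Q-learning with reward $g_\theta$ converges almost surely to a deterministic table $q_\theta$. The greedy decisions change only finitely often, and
$$\sup_{x\in S,\,u\in H}|q_\theta(i(x),u)-Q_\theta^*(x,u)|\le C(d_s+d_u).\tag{16}$$
Neither $E$ nor $q_\theta$ depends on the initial conditions, the learning rates, the reward noise or the tie-breaking rule.

(b) Suppose instead that $|\Gamma(y)-\Gamma(y')|_{TV}\le\Lambda\|y-y'\|$ and $C|H|\kappa\Lambda<1$. Then, for every $\theta\in B_1$, the algorithm converges almost surely to a deterministic table satisfying (16). This includes Boltzmann selection at every temperature greater than $C|H|d_s^{1+s}$.

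**Proof:** (a) By Theorems 1 and 3, a number $b=C|H|\kappa/\eta$ can be chosen so that
$$[F_\theta(\nu)-F_\theta(\nu')]\le b\|\nu-\nu'\|_\lambda,\qquad \limsup_k[Q_k-F_\theta(\nu)]\le b\bar w.\tag{17}$$
Put $M=8c_N$. Assume that Theorem 2 applies and that $9Mb\le\sigma$. Otherwise, since $\eta\le2$, the choice $E=B_\sigma$ satisfies (15) with a large enough constant.

*Step 1: equilibria.* By (5), $F_\theta$ is continuous. Kakutani's theorem therefore gives a policy $\nu_\theta$ supported, in every cell, on the maximizers of $q_\theta=F_\theta(\nu_\theta)$. Choose one for each $\theta\in B_\sigma$. Inequality (16) follows from (4).

For $t\ge0$, define
$$A_i(\theta,t)=\{u\in H:\ q_\theta(i,v)-q_\theta(i,u)\le t|v-u|\text{ for all }v\in H\},$$
$$D_\theta(t)=\sum_i\lambda_i\,1\{|A_i(\theta,t)|\ge2\}.$$
The function $D_\theta$ is nondecreasing. If $[q-q_\theta]\le t$, then all maximizers of $q(i,\cdot)$ lie in $A_i(\theta,t)$. Call $\theta$ *exceptional* if $MbD_\theta(t)\ge t$ for some $t>0$.

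*Step 2: convergence.* Suppose that $\theta$ is not exceptional. Apply Theorem 3 with $\nu=\nu_\theta$, and put $y=\limsup[Q_k-q_\theta]<\infty$. For any $t>y$, eventually $\nu_i^k=(\nu_\theta)_i$ in every cell where $A_i(\theta,t)$ is a single point. Hence $\bar w\le D_\theta(t)$, and (17) gives
$$y\le b\bar w\le bD_\theta(t)<t/M.$$
Letting $t\downarrow y$ shows that $y=0$ and $\bar w=0$. By (10), $Q_k\to q_\theta$. Also $D_\theta(0)=0$, so every row of $q_\theta$ has a unique maximizer. The greedy decisions are therefore eventually constant.

*Step 3: comparison of equilibria.* For exceptional $\theta$, let $t(\theta)\in(0,Mb]$ be the supremum of those $t$ with $MbD_\theta(t)\ge t$. Monotonicity of $D_\theta$ gives
$$MbD_\theta(t(\theta))\ge t(\theta),\qquad MbD_\theta(t)\le\max\{t,t(\theta)\}\quad(t\ge0).\tag{18}$$
Let $\theta'\in B_\sigma$ satisfy $r=|\theta-\theta'|\ge t(\theta)$, and now put $y=[q_\theta-q_{\theta'}]$. The two policies agree wherever $A_i(\theta,y)$ is a single point. Thus
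$$b\|\nu_\theta-\nu_{\theta'}\|_\lambda\le bD_\theta(y)\le\max\{y,r\}/M.$$
By (8) and (17), $y\le\frac54r+\max\{y,r\}/M$, so $y\le2r$. Consequently
$$b\|\nu_\theta-\nu_{\theta'}\|_\lambda\le2|\theta-\theta'|/M.\tag{19}$$

*Step 4: the exceptional set.* Apply the Vitali covering lemma to the balls $B(\theta,9t(\theta))$ with exceptional centres. It gives at most countably many disjoint balls $B(\theta_j,9t_j)\subset B_{2\sigma}$, with $t_j=t(\theta_j)$, whose fivefold enlargements cover all exceptional points. Let $E$ be the part of $B_\sigma$ covered by these enlargements.

Take any finite subfamily. Inequality (19) holds between its centres. By Lemma 2 there is a policy-valued map $\tilde\nu$ on $\mathbb R^N$ with $\tilde\nu(\theta_j)=\nu_{\theta_j}$ and
$$b\|\tilde\nu(\theta)-\tilde\nu(\theta')\|_\lambda\le\tfrac14|\theta-\theta'|.$$
Put $\tilde q_\theta=F_\theta(\tilde\nu(\theta))$. Then $\tilde q_{\theta_j}=q_{\theta_j}$. By (8) and (17),
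$$[\tilde q_\theta-\tilde q_{\theta'}-R_{\theta-\theta'}]\le\tfrac12|\theta-\theta'|\qquad(\theta,\theta'\in B_{2\sigma}).$$

Fix a cell $i$. The map $u\mapsto z=u\varphi(x^i)^{\mathsf T}$ embeds $H$ isometrically in the closed unit ball of $\mathbb R^N$, and $\theta\cdot z=R_\theta(i,u)$. Lemma 1, with $h_z(\theta)=\tilde q_\theta(i,u)$, gives
$$\sum_jt_j^{N-1}\,1\{|A_i(\theta_j,t_j)|\ge2\}\le C\sigma^{N-1}/\eta.$$
Multiply by $\lambda_i$, sum over $i$, and use (18):
$$\sum_jt_j^N\le Mb\sum_jt_j^{N-1}D_{\theta_j}(t_j)\le Cb\,\sigma^{N-1}/\eta.$$
This bound is independent of the finite subfamily. Hence $\operatorname{vol}(E)\le Cb\sigma^{N-1}/\eta$, which is (15).

(b) Brouwer's theorem gives a policy with $\nu_i=\Gamma(F_\theta(\nu)(i,\cdot))$ for all $i$. Put $\Delta=\limsup\|Q_k-F_\theta(\nu)\|$. Then $\bar w\le\Lambda\Delta$, and (10) forces $\Delta=0$. For Boltzmann selection at temperature $\tau$, one may take $\Lambda=1/\tau$. **Q.E.D.**

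**Corollary:** Consider on-line ε-greedy Q-learning under the assumptions of Theorem 4.

(a) Take a sequence of grids with common constants in B.3, with $d_u\to0$, and with $\sum|H|\eta^{-2}d_s^{1+s}<\infty$. For Lebesgue-almost every $\theta\in\mathbb R^N$, the algorithm converges almost surely on all but finitely many of the grids, and
$$\lim_{\text{grids}}\ \lim_{k\to\infty}\ \sup_{x\in S,\,u\in H}|Q_k(i(x),u)-Q^*_\theta(x,u)|=0\quad\text{almost surely}.$$

(b) Let $g$ be any given Lipschitz reward. Draw $\theta$ once, uniformly from $B_\sigma$, and add $u_k^{\mathsf T}\theta\varphi(x_k)$ to each observed reward. With probability at least $1-C|H|d_s^{1+s}/(\eta^2\sigma)$, the table converges to a limit within $C(d_s+d_u+\sigma)$ of the unperturbed $Q^*$.

**Proof:** For (a), apply (15) with $\sigma=1$ and the Borel–Cantelli lemma. Repeat this with $g$ replaced by $g_{\theta_0}$, for countably many unit balls $B(\theta_0,1)$ covering $\mathbb R^N$. For (b), use (15), (16) and $\|Q^*_\theta-Q^*\|\le\sigma/(1-\gamma)$. **Q.E.D.**

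It remains to show that the exceptional set can be neither removed nor reduced in order.

**Theorem 5:** Let $S=[0,1]$ with Lebesgue measure, and let $U=H=\{0,1\}$. Use the ε-greedy algorithm with the common clock and independent reward noises of density $\frac12e^{-|\xi|}$. Fix $\gamma$, $\varepsilon$ and $s$.

(a) There is a single problem satisfying B.1–B.3 such that, on every sufficiently fine dyadic grid, $Q_k$ almost surely does not converge, whatever the initial conditions.

(b) There are a map $\varphi$ satisfying (2) and a constant $c>0$ with the following property. Let $h=1/n\le c$ with $n$ even, and let $h^{1+s}\le\sigma\le c$. There is a problem satisfying B.1–B.3, with constants independent of $h$ and $\sigma$, such that on the uniform grid of mesh $h$ the table almost surely does not converge for a fraction at least $c\,h^{1+s}/\sigma$ of the parameters $\theta\in B_\sigma$.

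**Proof:** *Step 1: the dynamics.* A *pair* consists of two cells of the uniform grid of some mesh $h$, labelled $S_1,S_2$. Given a family of disjoint pairs, set
$$p(y|x,u)=1+\frac{2u-1}4\,W_{lj}\,h^s\sin\frac{2\pi y}h\,\sin^2\frac{\pi x}h,\qquad W=\begin{pmatrix}1&-2\\2&1\end{pmatrix},$$
when $x\in S_j$ and $y\in S_l$ belong to the same pair. Set $p=1$ otherwise. Then $\frac12\le p\le\frac32$, so B.3 holds. The perturbation vanishes at cell endpoints, and B.2 holds with $L=4$.

Fix a pair and run the algorithm on the uniform grid of its mesh $h$. From a state in the pair, the next cell is uniformly distributed. From any state, each cell of the pair is entered with probability $h$.

Suppose that $g(\cdot,0)=0$, that $g(\cdot,1)$ is 8-Lipschitz, and that the numbers
$$\beta=\frac1h\int_{S_l}g(y,1)\,dy,\qquad \delta=\frac{(1-\varepsilon)h^s}8\int_{S_l}g(y,1)\sin\frac{2\pi y}h\,dy$$
are the same for $l=1,2$. Steps 2–4 prove that, for $h$ below an absolute constant,
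$$|\beta|<\delta\quad\Longrightarrow\quad Q_k\text{ almost surely does not converge}.\tag{20}$$
In those steps $C$ is an absolute constant.

*Step 2: the drift.* Work on the event that $Q_k$ converges. Put $G_l(k)=Q_k(l,1)-Q_k(l,0)$, with limit $G_l$. After both cells have been visited, these differences are almost surely nonzero. Put
$$\omega_l(k)=\operatorname{sign}G_l(k),\qquad X_l(k)=1\{\omega_l(k+1)\ne\omega_l(k)\},\qquad X(k)=X_1(k)+X_2(k).$$
Decision 1 has probability $\pi(\omega_l(k))$ in cell $l$, where $\pi(1)=1-\varepsilon/2$ and $\pi(-1)=\varepsilon/2$. Let $f_l=g(\cdot,1)1_{S_l}$. Since $|\beta|<\delta\le Ch$, one has $\|f_l\|\le Ch$.

By R.1 and R.3, $Q_k(l,0)$ tends to $\gamma\lim_k\int V_{Q_k}d\lambda$. Therefore $Y_l(k)=(G_l(k+1)-G_l(k))/a_k$ satisfies
$$E[Y_l(k)|\mathcal F_k]=\pi(\omega_l(k))\,\big(f_l(x_k)-G_l1\{i_k=l\}\big)+o(1).$$
With $b_j(x)=\sin^2(\pi x/h)1_{S_j}(x)$, direct integration gives
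$$E[f_l(x_{k+2})|\mathcal F_{k+1}]=h\beta+2\delta\sum_jW_{lj}\,\omega_j(k+1)\,b_j(x_{k+1}),\qquad E[b_j(x_{k+1})|\mathcal F_k]=h/2.$$

Let $\chi:\{\pm1\}\to\mathbb R$ satisfy $|\chi\pi|\le2$, and put $c_k=(\chi\pi)(\omega_l(k))$. By R.2, $c_kf_l(x_k)\simeq c_{k+2}f_l(x_{k+2})$. Replacing $c_{k+2}$ by $c_k$ costs at most $Ch(X(k)+X(k+1))$. Replacing $\omega_j(k+1)$ by $\omega_j(k)$ in the last display costs at most $ChX(k)$. Moreover $c_kG_l1\{i_k=l\}\simeq c_kG_lh$, because either $G_l=0$ or $c_k$ is eventually constant. Rules R.1–R.2 now give
$$\chi(\omega_l(k))Y_l(k)\gtrsim hc_k\big(\beta+\delta(W\omega(k))_l-G_l\big)-ChX(k)-o(1).\tag{21}$$

*Step 3: sign changes.* Suppose also that $\chi(1)-\chi(-1)\ge1$, and put $\psi(G)=\chi(\operatorname{sign}G)G$, with $\psi(0)=0$. Then
$$\frac{\psi(G_l(k+1))-\psi(G_l(k))}{a_k}\ge\chi(\omega_l(k))Y_l(k)+\frac{|G_l(k+1)|}{a_k}X_l(k).$$
The left side is $\simeq0$, since $\psi(G_l(k))$ converges.

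The noise satisfies $E(\xi-t)_+\ge\Pr(\xi>t)$ for every real $t$. At a visit to cell $l$, given $\mathcal F_k$, $u_k$ and $x_{k+1}$, the value $G_l(k+1)$ is a constant plus or minus $a_k\xi_k$. By R.1, the last term above is therefore $\gtrsim X_l(k)$. Together with (21), this gives
$$hc_k\big(\beta+\delta(W\omega(k))_l-G_l\big)+X_l(k)-ChX(k)-o(1)\lesssim0.\tag{22}$$

*Step 4: exclusion of all limits.* Take $h\le1/(2C)$. A positive constant cannot be $\lesssim0$, because $\sum a_k=\infty$. There are three cases.

* Suppose $G_1=G_2=0$. Take $\chi(\omega)=\omega/\pi(\omega)$ and add (22) for $l=1,2$. Since $\omega\cdot W\omega=2$ for every sign vector, this gives $2h(\delta-|\beta|)-o(1)\lesssim0$, a contradiction.
* Suppose $G_l=0\ne G_j$. Then eventually $X_j(k)=0$. Put $\omega^*=\operatorname{sign}(W_{lj}G_j)$ and $\chi(\omega)=\omega^*+\omega/2$. Eventually $\omega^*c_k\ge\varepsilon/4$ and $\omega^*(\beta+\delta(W\omega(k))_l)\ge\delta-|\beta|$. This contradicts (22).
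* Suppose both limits are nonzero. Then $\omega(k)$ is eventually a constant vector $\omega$, and $Y_l(k)\simeq0$. Inequality (21) with $\chi\equiv\pm1$ gives $G_l=\beta+\delta(W\omega)_l$. Hence $\omega_1=-\omega_2$ and $\omega_2=\omega_1$, which is impossible.

This proves (20).

*Step 5: proof of (a).* For each $h=2^{-j}$, $j\ge3$, use the pair $[2h,3h)$, $[3h,4h)$. These pairs are disjoint. Put $g(x,1)=h\sin(2\pi x/h)$ on the pair of mesh $h$, and $g=0$ otherwise. On each pair $\beta=0<\delta$, so (20) applies.

*Step 6: proof of (b).* Choose an even $J\ge\vartheta^{-2}$ and
$$\varphi(x)=\sqrt{2/J}\,(\cos4\pi jx,\ \sin4\pi jx)_{1\le j\le J/2}.$$
This satisfies (2). Let $L_\varphi\ge4\pi$ be its Lipschitz constant, and require $\sigma\le1/(3L_\varphi)$ and $h\le1/(32L_\varphi)$.

Pair each cell in $[0,\frac12)$ with its translate by $\frac12$. Let $g^0$ be the triangle wave of period $\frac12$ and slopes $\pm1$ that equals $x-\frac14$ on $[\frac18,\frac38]$. Put
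$$g(x,0)=0,\qquad g(x,1)=h\sin(2\pi x/h)+2\sigma L_\varphi\,g^0(x).$$
For $\theta\in B_\sigma$, the function $g_\theta(\cdot,1)$ has period $\frac12$, and it differs from $h\sin(2\pi x/h)$ by a 1-Lipschitz function. Thus every pair has
$$\delta\ge\frac{1-\varepsilon}8\Big(\frac12-\frac14\Big)h^{2+s}=:\delta_0.$$

Consider the cells contained in $\{|x-\frac14|\le1/(16L_\varphi)\}$. There are at least $1/(16L_\varphi h)$ of them. For such a cell $i$, the mean $\beta_i(\theta)$ of $g_\theta(\cdot,1)$ is affine in $\theta$, with $|\beta_i(0)|\le\sigma/8$ and gradient of length between $\frac12$ and 1. Since $\delta_0\le\sigma/32$, the slab
$$\{\theta\in B_\sigma:\ |\beta_i(\theta)|<\delta_0\}$$
has volume at least $\delta_0\sigma^{N-1}/C_N$.

These slabs are disjoint, because $\beta_{i+1}-\beta_i\ge\sigma L_\varphi h>2\delta_0$ on $B_\sigma$. By (20), the algorithm almost surely fails to converge on each of them. Together they occupy a fraction at least $c\,h^{1+s}/\sigma$ of $B_\sigma$. **Q.E.D.**

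## 5. DISCUSSIONS

Under B.1–B.3, the question left by Jiang et al. (1999) has a two-sided answer for the ε-greedy controller. On-line convergence can fail on every fine dyadic grid of one Lipschitz problem. It holds for almost every reward along any sequence of grids as in the Corollary. When $U$ is finite, every geometrically refined sequence qualifies. If also $s=1$, the choice $\sigma=d_s$ in part (b) of the Corollary gives convergence for any reward with probability $1-O(d_s)$, while keeping the discretization error $O(d_s)$.

The notion of "almost every" along a finite-dimensional space of perturbations comes from Hunt et al. (1992), and the quantitative form (15) is in the spirit of Spielman and Teng (2004). The covering and extension step adapts a classical device of real analysis (Stein, 1970). Theorem 4(b) uses the contraction idea of Perkins and Precup (2002) and Melo et al. (2008). What it adds is that the admissible Lipschitz constant grows like $d_s^{-(1+s)}$.

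The on-line result needs assumptions that the off-line theorem does not. Deterministic systems and state-dependent decision constraints are excluded, and the reward noise is conditionally independent of the next state. For a regular decision grid in a cube, (15) is small only when $d_s^{1+s}$ is small compared with $\sigma\eta^{m+2}$, so states must be refined faster than decisions. Theorem 5 shows, using the common clock, that the dependence of (15) on $d_s$ and $\sigma$ is optimal. No such claim is made for the factor $|H|/\eta^2$.
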